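# The Price of Lagged Dependence between Edges for Detecting and Localizing Change-Points in Markov Chain Bernoulli Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a Markov chain Bernoulli network, as defined by Fan and Wu (2024), each snapshot has independent edges and each edge is a Markov chain. Their analysis also uses independence of the trajectories of different edges. We determine what is lost without it. Consider $T$ networks on $n$ nodes with dependence coefficient at most $1-\gamma$, spacing at least $\Delta\ge24$, and jumps of rank at most $r\in[2,n]$ and Frobenius norm at least $\kappa_2$. Put $\rho(m)^2=\min\{nr,n^2/(\gamma m)\}$. When $5\Delta\le T=O(\Delta)$, the minimax detection boundary is $\kappa_2^2\asymp\rho(\Delta)^2$. If also $\kappa_2^2\gtrsim\log T$, the boundary for a localization error below $h\le\Delta$ is $\kappa_2^2\asymp\rho(h)\rho(\Delta)$. A polynomial-time algorithm that knows $r$ and $\gamma$ attains both, and loses only a logarithmic factor for larger $T$. For bounded rank and fixed $\gamma$, detection needs a squared signal $\min(n,\Delta)$ times that for independent networks. When each edge is serially independent, we further show that a polynomial loss remains if dependence is confined to groups of $n$ edges. A test that is valid over the whole model suffers the full loss, up to a logarithm, even on independent data.

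## 1 Introduction

Dynamic network models are often specified through a law for each snapshot and a law for the history of each edge. These two ingredients do not determine the joint distribution. They do not say how one edge today depends on a different edge yesterday, as when a person keeps a fixed number of contacts but changes partners. We call this *lagged dependence between edges*, and we study its effect on change-point analysis.

For independent snapshots the problem is well understood. In dense networks, Wang, Yu and Rinaldo (2021) showed that, up to logarithms, the detection boundary is $\kappa_2^2\asymp n/\Delta$ and low-rank changes can be localized at rate $\kappa_2^{-2}$. Enikeeva and Klopp (2021) obtained the boundary in operator norm, and Fan, Liu, Lv and Sun (2025) treated sparse changes. For dependent snapshots, Jiang, Li and Yao (2023) studied autoregressive networks with independent edge processes. Chang et al. (2024) allowed lagged dependence between edges in parametric form and studied parameter estimation. General tests for dependent high-dimensional data, such as that of Wang, Zhou, Liu and Feng (2026), assume weak dependence of the whole vector process.

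Fan and Wu (2024) introduced Markov chain Bernoulli networks and proposed random interval distillation (RID), which thresholds the operator norm of CUSUM matrices. For low-rank changes their rates nearly match those for independent networks. Their definition restricts only single snapshots and single edges. Their proofs apply the bound of Bandeira and van Handel (2016) to CUSUM matrices, whose entries must then be independent. This holds when the edge trajectories are independent, which is the natural reading of their model, and we do not dispute their error bounds under that reading. They propose dependence of subgraphs at different times as a direction for extension. We show that no method can keep their rates under such dependence, and we find the rates that replace them.

The closest lower bound we know is in Section 4 of Liu, Gao and Samworth (2021). They consider Gaussian vectors with unknown covariances across time, and match a perturbation of the covariance with a random change in mean. We borrow this idea. Their extra cost arises because the null expectation of the squared CUSUM is unknown. Our bounds hold even when every edge is exactly serially independent, so that the squared jump has an unbiased estimator. They also concern binary data, low rank and localization.

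Our contributions are as follows.

1. **Minimax detection and localization.** For $T\ge5\Delta$ and $2\le r\le n$, we prove that detection requires $\kappa_2^2\gtrsim\rho(\Delta)^2$ and that an error below $h\le\Delta$ requires $\kappa_2^2\gtrsim\rho(h)\rho(\Delta)$. For $\Delta\ge24$, a modified distillation method attains these bounds up to a factor of order $\log(T/\Delta)$, with an additive $\log T$ for localization.

2. **Dependence within subgraphs.** Suppose that each edge is serially independent and that groups of at most $b$ edges evolve independently, where $n\le b\le n^2$. For a single change at the midpoint, the detection boundary is $\min\{nr,n\sqrt b/\Delta\}$ up to a factor $\log n$.

3. **Limits of data-driven thresholds.** A test that holds its level over the whole model is powerless against some completely independent sequence whose squared jump has order $\min\{n,n^2/\Delta\}/\log(n\Delta)$.

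Section 2 describes the model. Section 3 gives the algorithms and the minimax bounds. Section 4 treats subgraph dependence and data-driven thresholds, and Section 5 concludes. Proofs and lemmas are in the appendix.

### 1.1 Notations

Write $a\wedge b=\min(a,b)$, $a\vee b=\max(a,b)$ and $\langle A,B\rangle=\sum_{i,j}A_{ij}B_{ij}$. Let $\|\cdot\|_F$ and $\|\cdot\|_{op}$ be the Frobenius and operator norms, and define
$$\|A\|_{(2r)}=\sup\{\langle A,U\rangle:\operatorname{rank}(U)\le2r,\ \|U\|_F\le1\}.$$
This is the Euclidean norm of the $2r$ largest singular values, so $\|A\|_{(2r)}\le\|A\|_F\wedge\sqrt{2r}\|A\|_{op}$. Time intervals are sets of integers, and $\bar A_I$ is the average of $A(t)$ over $t\in I$. We write $\mathrm{Id}$ for an identity matrix, $\mathrm{TV}$ for total variation distance, and $\|\cdot\|_{\psi_1},\|\cdot\|_{\psi_2}$ for the sub-exponential and sub-Gaussian norms. The absolute constant $C$ may change from line to line.

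## 2 Preliminary

### 2.1 Markov chain Bernoulli network

Let $A(1),\dots,A(T)$ be symmetric $n\times n$ binary matrices, with $n\ge2$. An edge is a pair $e=(i,j)$ with $i\le j$.

**Definition 2.1 (Fan and Wu, 2024).** The sequence is a *Markov chain Bernoulli network* if

1. for each $t$, the entries of the snapshot $(A_e(t))_e$ are mutually independent;
2. for each $e$, the trajectory $(A_e(t))_t$ is a Markov chain.

Its dependence coefficient is
$$\Xi=\sup_{e,t}\big|\mathbb P(A_e(t)=1\mid A_e(t-1)=1)-\mathbb P(A_e(t)=1\mid A_e(t-1)=0)\big|,$$
where a term is zero if $A_e(t-1)$ is deterministic.

**Example 1 (Rotating partners).** Let $n=T=2n_0$, and let $B,B'$ be independent $n_0\times n_0$ matrices of independent fair bits. For $i,j\le n_0$, put $A_{i,n_0+j}(t)=B_{i,j+t}$ if $t\le n_0$, and $A_{i,n_0+j}(t)=B'_{i,j+t}$ otherwise. Column indices are taken modulo $n_0$, and all other entries are independent fair bits.

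Every snapshot and every trajectory consists of independent fair bits. Thus $\Xi=0$ and there is no change-point. The CUSUM matrix at the midpoint has off-diagonal block $n^{-1/2}(B-B')\mathbf 1\mathbf 1^\top$. Its operator norm is therefore at least
$$\|(B-B')\mathbf 1\|_2/\sqrt2=(1+o_{\mathbb P}(1))\,n/4 .$$
With independent trajectories it would have order $\sqrt n$.

This example only defeats one statistic. The lower bounds below apply to every procedure.

### 2.2 Change-point detection setups

Let $1=\eta_0<\eta_1<\dots<\eta_{K+1}=T+1$ with $K\ge0$. Suppose that $\mathbb EA(t)=\Theta_k$ for $\eta_k\le t<\eta_{k+1}$, and put $D_k=\Theta_k-\Theta_{k-1}$.

Fix integers $\Delta\ge1$ and $2\le r\le n$, and reals $\gamma\in(0,1]$ and $\kappa_2>0$. Let $\mathcal P$ be the set of laws of Markov chain Bernoulli networks such that, for all relevant $k$,
$$\Xi\le1-\gamma,\qquad \eta_{k+1}-\eta_k\ge\Delta,\qquad \operatorname{rank}(D_k)\le r,\qquad\|D_k\|_F\ge\kappa_2 .$$
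Our rates are expressed through the nonincreasing function
$$\rho(m)=\sqrt{nr\wedge\frac{n^2}{\gamma m}} .$$
Throughout, $\alpha\in(0,1/2)$ and $h$ is an integer.

## 3 Change-point estimation

### 3.1 Methodology

The noise in an average of $m$ consecutive snapshots has $\|\cdot\|_{(2r)}$ norm of order at most $\rho(m)$ (Lemma B.2). The term $nr$ comes from part 1 of Definition 2.1, and the term $n^2/(\gamma m)$ from part 2. We therefore use the scale-dependent threshold
$$\tau_m=C_0\,\rho(m)\sqrt{\log\{3T/(\alpha m)\}},$$
where $C_0$ is a large absolute constant. The logarithm is a multiscale correction in the spirit of Dümbgen and Spokoiny (2001).

A *dyadic block* is an interval $((i-1)m,im]\subset[1,T]$ whose length $m$ is a power of two. Step 2 below is the greedy selection of right endpoints from RID, applied to deterministic intervals.

**Algorithm 1 (Distillation).** Input: the data, $r$, $\gamma$ and $\alpha$.

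1. For all consecutive dyadic blocks $B,B',B''$ of a common length $m$, retain the interval $B\cup B'\cup B''$ if $\|\bar A_{B''}-\bar A_B\|_{(2r)}>2\tau_m$.
2. Set $v_0=1$. For $k=1,2,\dots$, let $v_k$ be the smallest right endpoint of a retained interval contained in $[v_{k-1},T]$. Stop when there is no such interval.
3. Output the points $v_1,\dots,v_{\hat K}$ found, and set $v_{\hat K+1}=T+1$.

### 3.2 Localization for low-rank changes

Like Wang, Yu and Rinaldo (2021) and Fan and Wu (2024), we project the data on a low-rank estimate of the jump. Splitting or thinning the sample does not make this estimate independent of the remaining data in our setting, so we use neither.

**Algorithm 2 (Localization).** Input: the data, $r$ and the output of Algorithm 1.

1. For $0\le k\le\hat K$, let $\hat\Theta_k$ be the average of $A(t)$ over a longest dyadic block in $[v_k,(v_k+v_{k+1})/2)$.
2. For $1\le k\le\hat K$, let $\hat D_k$ be a best approximation of $\hat\Theta_k-\hat\Theta_{k-1}$ in Frobenius norm with rank at most $r$.
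3. Output
$$\hat\eta_k\in\mathop{\arg\min}_{v_{k-1}\le t\le v_k}\ \sum_{u=v_{k-1}}^{t-1}\Big\langle A(u)-\tfrac12(\hat\Theta_{k-1}+\hat\Theta_k),\ \hat D_k\Big\rangle .$$

Both algorithms run in polynomial time. Neither uses $\Delta$ or $\kappa_2$.

### 3.3 Theoretical results

**Theorem 3.1 (Lower bounds for detection and localization).** There is $c>0$, depending only on $\alpha$, such that the following holds for $T\ge5\Delta$ and every estimator, possibly randomized.

(a) If $\kappa_2^2\le c\rho(\Delta)^2$, then $\sup_{\mathbb P\in\mathcal P}\mathbb P(\hat K\ne K)\ge\frac12-\alpha$. This also holds for $T=2\Delta$.

(b) If $1\le h\le\Delta$ and $\kappa_2^2\le c\rho(h)\rho(\Delta)$, then
$$\sup_{\mathbb P\in\mathcal P}\mathbb P\Big(\hat K\ne K\ \text{ or }\ \max_k|\hat\eta_k-\eta_k|\ge h\Big)\ge\frac12-\alpha .$$

The networks in the proof have all connection probabilities in $[0.3,0.9]$.

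**Theorem 3.2 (Upper bounds for detection and localization).** There are absolute constants $C_0,C_1$ with the following property. Let $\Delta\ge24$, $\Lambda=\log\{3T/(\alpha\Delta)\}$ and $\ell=\log(3T/\alpha)$. Apply Algorithms 1 and 2 to data from any law in $\mathcal P$.

(a) If $\kappa_2^2\ge C_1\Lambda\rho(\Delta)^2$, then with probability at least $1-\alpha$ we have $\hat K=K$ and $0\le v_k-\eta_k<\Delta/12$ for all $k$.

(b) If $1\le h\le\Delta$ and $\kappa_2^2\ge C_1\{\Lambda\rho(h)\rho(\Delta)+\ell\}$, then with probability at least $1-\alpha$ we have $\hat K=K$ and $|\hat\eta_k-\eta_k|<h$ for all $k$.

**Remark 1 (Three regimes).** Fix $\alpha$. Suppose that $\Delta\ge24$, $5\Delta\le T=O(\Delta)$, $\gamma\Delta\ge n/r$ and $\kappa_2^2\ge2C_1\ell$. Up to constant factors in the boundaries, the two theorems give the following.

| Signal | Minimax behaviour |
|---|---|
| $\kappa_2^2\lesssim n^2/(\gamma\Delta)$ | reliable detection is impossible |
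| $n^2/(\gamma\Delta)\lesssim\kappa_2^2\lesssim\sqrt{n^3r/(\gamma\Delta)}$ | localization error of order $n^4/(\gamma^2\Delta\kappa_2^4)$ |
| $\kappa_2^2\gtrsim\sqrt{n^3r/(\gamma\Delta)}$ | exact recovery |

At the second boundary, a constant factor in the signal reduces the error from order $n/(r\gamma)$ to zero.

For example, take $r=2$, $\gamma=1$ and $\Delta\asymp n^{3/2}$. Detection then requires $\kappa_2^2\gtrsim n^{1/2}$ and exact recovery requires $\kappa_2^2\gtrsim n^{3/4}$. For independent networks, a power of $\log n$ suffices for both.

**Remark 2 (Comparison with Fan and Wu, 2024).** Their detection condition uses $\kappa=\min_k\|D_k\|_{op}$. The proof of Theorem 3.2(a) needs only $\|D_k\|_{(2r)}\ge\kappa_2$. Hence Algorithm 1 with $r=2$ detects jumps of any rank when
$$\kappa^2\ge C\Lambda\Big(n\wedge\frac{n^2}{\gamma\Delta}\Big).$$
Theorem 3.1(a) with $r=2$ shows that this is optimal up to the factor $C\Lambda$. For fixed $\gamma$, condition (I) of their Theorem 3.1 reads $\kappa^2\gtrsim(n+\log T)/\Delta$. That theorem therefore needs an assumption beyond Definition 2.1, such as independent trajectories, and no change of algorithm removes the need.

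## 4 Subgraph dependence and data-driven thresholds

In this section $\gamma=1$, so each edge is serially independent.

The construction behind Theorem 3.1 couples edges across the whole network. To measure the effect of local dependence, let $\mathcal P_b$ consist of the laws in $\mathcal P$ whose edges can be partitioned into groups of size at most $b$ that evolve independently of each other.

**Theorem 4.1 (Detection under subgraph dependence).** Let $\gamma=1$, $T=2\Delta\ge4$ and $n\wedge(3n/r)\le b\le n^2$. There are $c,C_2>0$, depending only on $\alpha$, such that:

(a) If $\kappa_2^2\le c\big(nr\wedge\frac{n\sqrt b}{\Delta\log n}\big)$, every estimator satisfies $\sup_{\mathcal P_b}\mathbb P(\hat K\ne K)\ge\frac12-\alpha$. This holds even if the partition is known.

(b) If $\kappa_2^2\ge C_2\big(nr\wedge\frac{n\sqrt b}{\Delta}\big)$, some estimator that does not use the partition satisfies $\sup_{\mathcal P_b}\mathbb P(\hat K\ne K)\le\alpha$.

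**Remark 3 (The operator norm under local dependence).** Take $r=2$, $b=n$ and $\Delta=n/2$. The boundary is then $\kappa_2^2\asymp\sqrt n$, up to a logarithm. Example 1 belongs to this class, with stars as groups. It forces any fixed threshold for the operator norm of the CUSUM to have order at least $n$. On independent data, such a threshold detects a change only when $\kappa_2^2\gtrsim n$.

One might hope to learn from the data whether lagged dependence is present, and to pay for it only when it is. The next result rules this out.

Let $n_0=\lfloor n/2\rfloor$, $\delta\in(0,1)$ and $u,v\in\{-1,1\}^{n_0}$. Under $\mathbb Q_{u,v}$, let all the variables $A_e(t)$ be independent, with
$$\mathbb EA_{i,n_0+j}(t)=\tfrac12(1+\delta u_iv_j)\qquad(i,j\le n_0,\ t\le\Delta)$$
and all other probabilities equal to $1/2$. There is one change, of rank two and operator norm $\kappa=\delta n_0/2$. Let $\bar{\mathbb Q}$ be the uniform mixture of these laws.

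**Theorem 4.2 (The loss persists on independent data).** Let $T\ge2\Delta$. There is $c>0$, depending only on $\alpha$, such that if
$$\kappa^2\le\frac{c}{\log(n\Delta)}\Big(n\wedge\frac{n^2}{\Delta}\Big),$$
then some Markov chain Bernoulli network $\mathbb P_0$, with $\Xi=0$ and all probabilities equal to $1/2$, satisfies $\mathrm{TV}(\mathbb P_0,\bar{\mathbb Q})\le\alpha$.

Consequently, a test with level $\alpha'$ over all change-free Markov chain Bernoulli networks with $\Xi=0$ has power at most $\alpha'+\alpha$ against some $\mathbb Q_{u,v}$.

The theorem applies to any method of choosing a threshold, including clustering and resampling.

## 5 Conclusion

When only snapshots and single trajectories are specified, the function $\rho$ governs both detection and localization. The bounds match up to constants for $\Delta\ge24$ and $5\Delta\le T=O(\Delta)$, with $\kappa_2^2\gtrsim\log T$ required for localization. We have not determined the exact dependence on $T/\Delta$, or the localization rate for weaker signals. Theorem 4.1 leaves a logarithmic gap and does not cover smaller groups or $\Xi>0$.

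## References

Bandeira, A. S. and van Handel, R. (2016). Sharp nonasymptotic bounds on the norm of random matrices with independent entries. *Ann. Probab.* 44, 2479–2506.

Chang, J., Fang, Q., Kolaczyk, E. D., MacDonald, P. W. and Yao, Q. (2024). Autoregressive networks with dependent edges. arXiv:2404.15654.

Dümbgen, L. and Spokoiny, V. G. (2001). Multiscale testing of qualitative hypotheses. *Ann. Statist.* 29, 124–152.

Enikeeva, F. and Klopp, O. (2021). Change-point detection in dynamic networks with missing links. arXiv:2106.14470.

Fan, X. and Wu, W. (2024). Random interval distillation for detection of change-points in Markov chain Bernoulli networks. arXiv:2403.00600.

Fan, Y., Liu, J., Lv, J. and Sun, A. (2025). MOSAIC: Minimax-optimal sparsity-adaptive inference for change points in dynamic networks. arXiv:2509.06303.

He, K., Sandomirskiy, F. and Tamuz, O. (2021). Private private information. arXiv:2112.14356.

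Jiang, B., Li, J. and Yao, Q. (2023). Autoregressive networks. *J. Mach. Learn. Res.* 24.

Liu, H., Gao, C. and Samworth, R. J. (2021). Minimax rates in sparse, high-dimensional change point detection. *Ann. Statist.* 49, 1081–1112.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Wang, D., Yu, Y. and Rinaldo, A. (2021). Optimal change point detection and localization in sparse dynamic networks. *Ann. Statist.* 49, 203–232.

Wang, X., Zhou, L., Liu, J. and Feng, L. (2026). High-dimensional change point analysis for temporally dependent data. arXiv:2607.20828.

## A Proofs

### Proof of Theorem 3.1

Step 1 arranges the edges so that every jump has low rank. Step 2 chooses a persistent noise whose covariance cancels the difference between two random signals. Step 3 turns this into two families of networks, and Steps 4 and 5 finish the argument.

**Step 1.** Let $n_0=\lfloor n/2\rfloor\ge n/3$. Split the nodes $n_0+1,\dots,2n_0$ into $\lfloor r/2\rfloor$ sets whose sizes differ by at most one. A *cell* is the set of edges joining one node $i\le n_0$ to one of these sets. The cells contain $n_0^2$ edges in total, and each has size at most
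$$L=\big\lceil n_0/\lfloor r/2\rfloor\big\rceil\le n\wedge(3n/r).$$
A symmetric matrix that is constant on each cell and zero elsewhere has rank at most $2\lfloor r/2\rfloor\le r$. Edges outside the cells are independent fair bits at all times.

**Step 2.** We define two sign patterns $s^+,s^-\in\{-1,1\}^{T_0}$.

- For (a), put $h=\Delta$ and $T_0=2\Delta$. Let $s^+\equiv1$, and let $s^-_t=1$ exactly when $t\le\Delta$.
- For (b), put $T_0=2\Delta+2h$. Let $s^+_t=1$ exactly when $t\le\Delta$, and $s^-_t=1$ exactly when $t\le\Delta+2h$.

Let $J_1$ be the set where the patterns agree and $J_2$ the set where they differ. Then $J_1$ consists of at most two intervals and $|J_1|\le2\Delta$, while $J_2$ is one interval and $|J_2|\le2h$. Both patterns are constant on each of these intervals. With $c_0=\alpha/13$, put
$$a_1=\sqrt{c_0}\,\frac{\rho(\Delta)}n,\qquad a_2=\sqrt{c_0}\,\frac{\rho(h)}n,\qquad\delta=\sqrt{a_1a_2},$$
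and
$$w_t^\pm=\begin{cases}a_1s_t^\pm,&t\in J_1,\\-a_2s_t^\pm,&t\in J_2.\end{cases}$$
Then
$$\delta^2s^+(s^+)^\top+w^+(w^+)^\top=\delta^2s^-(s^-)^\top+w^-(w^-)^\top.\tag{1}$$
Indeed, if $t,t'$ lie in the same set $J_i$, then $s_t^+s_{t'}^+=s_t^-s_{t'}^-$. If they lie in different sets, both entries equal $(\delta^2-a_1a_2)s_t^\pm s_{t'}^\pm=0$. This is a Gaussian instance of signals that are informative about one state yet independent of each other, as in He, Sandomirskiy and Tamuz (2021). Note also that $La_i^2\le3c_0\le1$.

**Step 3.** Draw a set $\mathcal R\subset[1,T_0]$ of refresh times. It contains the first point of each interval in Step 2, and each other point independently with probability $\gamma$.

Fix a real vector $g$ indexed by the cells. Given $\mathcal R$, generate the cell edges at the times in $\mathcal R$ by Lemma B.1, applied to the restrictions of $s^\pm$ and $w^\pm$ to $\mathcal R$. At every other time up to $T_0$, let them keep their previous values. After $T_0$, let them be independent Bernoulli$(0.9)$ variables. Denote the resulting law by $\mathbb P_g^\pm$.

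Given $\mathcal R$, each snapshot has a product law that does not depend on $\mathcal R$. So part 1 of Definition 2.1 holds. Given $\mathcal R$, the refreshed values of any single edge are independent, with the prescribed means. Hence that edge is a Markov chain which, at each time, is redrawn with probability $\gamma$ or $1$ and otherwise stays fixed. So part 2 holds, with $\Xi\le1-\gamma$.

Let $\bar{\mathbb P}^\pm$ be the mixture over a standard Gaussian $g$. Since $a_1^2\le c_0\{1\wedge(\gamma\Delta)^{-1}\}$ and $a_2^2\le c_0\{1\wedge(\gamma h)^{-1}\}$, Lemma B.1 gives
$$\mathrm{TV}(\bar{\mathbb P}^+,\bar{\mathbb P}^-)\le2\,\mathbb E\sum_{t\in\mathcal R}(w_t^+)^2\le2\{a_1^2(2+2\gamma\Delta)+a_2^2(1+2\gamma h)\}\le14c_0.\tag{2}$$

**Step 4.** When the sign pattern switches, the jump on a cell $\mathcal C$ has absolute value $\exp(-1)|\sin(\delta g_{\mathcal C})|$.

If $|\sin(\delta g_{\mathcal C})|<c_0\delta$, then $g_{\mathcal C}$ is within $\pi c_0/2$ of $(\pi/\delta)\mathbb Z$. By unimodality, the standard normal density satisfies $\sum_j\phi(x+j\pi/\delta)\le\phi(0)+\delta/\pi$. As $\delta\le1$, the event has probability at most $3c_0$.

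By Markov's inequality, with probability at least $1-6c_0$ such cells contain at most half of the $n_0^2$ edges. For these $g$, the jump $D$ satisfies
$$\|D\|_F^2\ge\exp(-2)\,n_0^2c_0^2\delta^2\ge c_0^2n^2\delta^2/67.\tag{3}$$
The right side equals $c\rho(h)\rho(\Delta)$ with $c=c_0^3/67$.

If $T>T_0$, there is one more jump, at $T_0+1$. It is at least $0.2$ on every cell, so its squared norm is at least $0.08n_0^2\ge cn^2\ge\kappa_2^2$. All segments have length at least $\Delta$. Thus $\mathbb P_g^\pm\in\mathcal P$ with probability at least $1-6c_0$ over $g$.

**Step 5.** Let $\mathcal E_\pm$ be the event that the estimator is correct for the sign $\pm$, in the sense of (a) or (b). These events are disjoint: in (a) the values of $K$ differ, and in (b) the values of $\eta_1$ differ by $2h$. If $R^*$ is the worst-case error probability, then (2) gives
$$2(1-6c_0-R^*)\le\bar{\mathbb P}^+(\mathcal E_+)+\bar{\mathbb P}^-(\mathcal E_-)\le1+14c_0 .$$
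Hence $R^*\ge1/2-13c_0=1/2-\alpha$. ∎

### Proof of Theorem 3.2

Write $W(t)=A(t)-\mathbb EA(t)$.

**Step 1.** Let $\mathcal A$ be the event that $\|\bar W_B\|_{(2r)}\le\tau_{|B|}$ for every dyadic block $B$. By Lemma B.2(ii), for large $C_0$,
$$\mathbb P(\mathcal A^c)\le\sum_{m=2^j\le T}\frac{2T}m\Big(\frac{\alpha m}{3T}\Big)^3\le\frac\alpha4 .$$
On $\mathcal A$, every retained interval contains both $\eta_k-1$ and $\eta_k$ for some $1\le k\le K$.

Let $m_0$ be the largest power of two not exceeding $\Delta/24$. Put $\tau=\tau_{m_0}$, so that $\tau\le C\sqrt\Lambda\rho(\Delta)$. For large $C_1$ we have $\|D_k\|_{(2r)}\ge\kappa_2>4\tau$. Hence the triple of blocks of length $m_0$ whose middle block contains $\eta_k$ is retained. This triple lies in $(\eta_k-\Delta/12,\eta_k+\Delta/12)$.

Suppose that $0\le v_{k-1}-\eta_{k-1}<\Delta/12$, as is true for $k=1$. Every retained interval in $[v_{k-1},T]$ contains some $\eta_j$ with $j\ge k$. If $k\le K$, the triple around $\eta_k$ is one of these intervals, so $0\le v_k-\eta_k<\Delta/12$. If $k=K+1$, there are none. This proves (a).

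**Step 2.** The condition in (b) implies the one in (a). On $\mathcal A$, the interval $[v_k,(v_k+v_{k+1})/2)$ lies in $[\eta_k,\eta_{k+1})$ and has at least $2m_0$ points. It therefore contains a dyadic block of length $m_0$. Since $\tau_m$ is nonincreasing, $E_k=\hat\Theta_k-\Theta_k$ satisfies $\|E_k\|_{(2r)}\le\tau$.

The optimality of $\hat D_k$ gives
$$\|\hat D_k-D_k\|_F^2\le2\langle E_k-E_{k-1},\hat D_k-D_k\rangle .$$
As $\hat D_k-D_k$ has rank at most $2r$, it follows that
$$\|\hat D_k-D_k\|_F\le4\tau.\tag{4}$$

**Step 3.** Let $\mathcal I_k$ be the set of intervals $[\eta_k,\eta_k+j)$ and $[\eta_k-j,\eta_k)$ with $j\ge h$ that lie within one segment. Each of the following three statements holds with probability at least $1-\alpha/4$:

- $\|W(t)\|_{(2r)}\le C(\sqrt{nr}+\sqrt\ell)$ for all $t$, by Lemma B.2(i);
- $\|\bar W_I\|_F\le Cn\sqrt{\Lambda/(\gamma h)}$ for all $k$ and $I\in\mathcal I_k$, by Lemma B.2(iii) and $K\le T/\Delta$;
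- $|\langle W(t),D_k\rangle|\le C\sqrt\ell\,\|D_k\|_F$ for all $t$ and $k$, by Hoeffding's inequality.

The first two statements imply
$$\|\bar W_I\|_{(2r)}\le C\{\sqrt\Lambda\rho(h)+\sqrt\ell\}\qquad(I\in\mathcal I_k).\tag{5}$$

**Step 4.** Work on $\mathcal A$ and these three events. Fix $k$ and $I\in\mathcal I_k$, and put $d=\|D_k\|_F$. Let $\bar y_I$ be the average over $I$ of the summands in Algorithm 2. Let $\sigma=1$ if $I$ starts at $\eta_k$, and $\sigma=-1$ otherwise. Then
$$\sigma\bar y_I=\tfrac12\langle D_k,\hat D_k\rangle-\tfrac\sigma2\langle E_{k-1}+E_k,\hat D_k\rangle+\sigma\langle\bar W_I,D_k\rangle+\sigma\langle\bar W_I,\hat D_k-D_k\rangle .$$
By (4) and (5),
$$\sigma\bar y_I\ge\tfrac12d^2-2\tau d-\tau(d+4\tau)-C\sqrt\ell\,d-C\tau\{\sqrt\Lambda\rho(h)+\sqrt\ell\}.$$
Each of $\tau^2$, $\ell$ and $\tau\sqrt\Lambda\rho(h)$ is at most $Cd^2/C_1$. So $\sigma\bar y_I>0$ for large $C_1$. The objective in Algorithm 2 is therefore strictly larger at every candidate $t$ with $|t-\eta_k|\ge h$ than at $\eta_k$. This proves (b). ∎

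### Proof of Theorem 4.1

**Proof of (a).** Use the cells, the constant $c_0$ and the patterns from the proof of Theorem 3.1(a). Now take $a_1=a_2=\delta$, where
$$p=\frac{c_0\sqrt b}n,\qquad\delta^2=\frac r{3n}\wedge\frac p{4\Delta\log(4n^2/c_0)} .$$
Then (1) holds, $L\delta^2\le1$ and $\omega=2\Delta\delta^2\le1/2$. We use construction (6) in Lemma B.1 with a different law for the vectors $\psi_e$. This makes the global correction in that lemma unnecessary.

**Step 1.** Put
$$\nu_\pm=N\big(0,(1+\delta^2)\mathrm{Id}-w^\pm(w^\pm)^\top\big),\qquad\nu=\tfrac12(\nu_++\nu_-).$$
All three laws have standard normal coordinates. Let $S_1,S_2$ be the sums over the two halves of a vector in $\mathbb R^{2\Delta}$. The Sherman–Morrison formula gives $d\nu_\pm=(1\pm f)\,d\nu$, where
$$f=\tanh\frac{\delta^2S_1S_2}{(1+\delta^2)(1+\delta^2-\omega)},\qquad|f|\le2\delta^2|S_1S_2| .$$
Under $\nu$, each $S_i$ is centered normal with variance $(1+\delta^2)\Delta-\delta^2\Delta^2\le\Delta$. Hence
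$$\nu(|f|>p)\le4\exp\{-p/(4\delta^2\Delta)\}\le c_0/n^2 .$$

**Step 2.** Pack the cells greedily into groups of at most $b$ edges, which is possible because $L\le b$. Two consecutive groups contain more than $b$ edges, so there are at most $2n_0^2/b+1\le2n^2/b$ such groups. Each edge outside the cells forms its own group and remains a sequence of fair bits.

Under the sign $\pm$, give each group of cells an independent variable $z\in\{-1,1\}$ with mean $\pm p$. Given these variables, draw the $\psi_e$ independently, with $\nu$-density
$$1+\frac zp\,f\,\mathbb 1\{|f|\le p\}\pm f\,\mathbb 1\{|f|>p\},$$
where $z$ belongs to the group of $e$. This function is nonnegative. Negating either half of the vector preserves $\nu$ and negates $f$. So the function is a probability density whose coordinates are standard normal, whatever the value of $z$.

It follows that, for each $t$, the $\psi_e(t)$ are independent standard normal variables. Averaging over $z$ shows that each $\psi_e$ has law $\nu_\pm$. In (6), every snapshot and every trajectory of $G$ is therefore Gaussian with covariance $2\,\mathrm{Id}$. For fixed $g$, the binary network satisfies Definition 2.1 with $\Xi=0$, has the means in Lemma B.1, and has independent groups.

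**Step 3.** Under either sign, the law of the vector of group variables has $\chi^2$ divergence at most $\exp(2c_0^2)-1\le4c_0^2$ from the uniform law. The two laws are thus within $2c_0$ in total variation. Given the group variables, the two laws of $(\psi_e)_e$ are within $n_0^2\nu(|f|>p)\le c_0$.

By (1), the sum of the other terms in (6) has the same law under both signs once $g$ is averaged. So the two mixtures are within $3c_0$. Steps 4 and 5 of the proof of Theorem 3.1 now apply whenever $\kappa_2^2\le c_0^2n^2\delta^2/67$, by (3). This proves (a).

**Proof of (b).** Let $D=\mathbb EA(T)-\mathbb EA(1)$, which is zero or has norm at least $\kappa_2$. If $nr\le n\sqrt b/\Delta$, declare a change when $\|A(T)-A(1)\|_{(2r)}>\kappa_2/2$. Lemma B.2(i) gives the claim.

Otherwise use the inner product statistic of Wang, Yu and Rinaldo (2021). Choose disjoint intervals $I_1,I_2\subset[1,\Delta]$ and $I_3,I_4\subset(\Delta,T]$ of length $\lfloor\Delta/2\rfloor$. Put $Y=\bar A_{I_3}-\bar A_{I_1}$ and $Y'=\bar A_{I_4}-\bar A_{I_2}$.

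For each edge, $Y_e$ and $Y'_e$ are independent, with mean $D_e$ and variance at most $C/\Delta$. So $\mathbb E\langle Y,Y'\rangle=\|D\|_F^2$. Independence between groups and the Cauchy–Schwarz inequality within groups give
$$\operatorname{Var}\langle Y,Y'\rangle\le4b\sum_e\operatorname{Var}(Y_eY'_e)\le Cb\Big(\frac{n^2}{\Delta^2}+\frac{\|D\|_F^2}\Delta\Big).$$
Declare a change when $\langle Y,Y'\rangle>\kappa_2^2/2$. Since $b\le n\sqrt b$, Chebyshev's inequality bounds both error probabilities by $C(C_2^{-2}+C_2^{-1})$. ∎

### Proof of Theorem 4.2

It suffices to construct $\mathbb P_0$ for the edges $(i,n_0+j)$, $i,j\le n_0$, at times $t\le\Delta$. All other entries are taken to be independent fair bits. Recode the bits as $\pm1$, and let $U$ denote the uniform law on any discrete cube. Let $f_1$ and $f_2$ be the $U$-densities of one snapshot and one trajectory under $\bar{\mathbb Q}$.

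Put $\epsilon=\alpha/4$ and $\beta=\operatorname{artanh}\delta$, so that $1+\delta x=\exp(\beta x)/\cosh\beta$ for $x=\pm1$. Let $k$ be the smallest even integer with
$$(1+\epsilon)^{k/2-1}\ge2(\Delta+n_0^2)/\epsilon .$$
Then $k/\log(n\Delta)$ is bounded in terms of $\alpha$. By the assumption on $\kappa$, we can make $k\beta^2(n_0\vee\Delta)$ as small as we wish by choosing $c$.

**Step 1.** We claim that $\mathbb E_Uf_i^k\le2(1+\epsilon)^{k/2}$ for $i=1,2$. Since $f_2(y)\le\cosh(\beta\sum_ty_t)$, we have $\mathbb E_Uf_2^k\le2\exp(k^2\beta^2\Delta/2)$. This proves the claim for $f_2$.

For $f_1$, take $k$ independent uniform pairs $(u^a,v^a)$. Using $x^2/2-x^4/12\le\log\cosh x\le x^2/2$,
$$\mathbb E_Uf_1^k=\mathbb E\prod_{i,j}\frac{\cosh(\beta\sum_au_i^av_j^a)}{\cosh^k\beta}\le\exp\Big(\frac{kn_0^2\beta^4}{12}\Big)\,\mathbb E\exp\Big(\beta^2\sum_{a<a'}\langle u^a,u^{a'}\rangle\langle v^a,v^{a'}\rangle\Big).$$
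Split the pairs $\{a,a'\}$ into $k-1$ perfect matchings. Terms within one matching are independent. By Hölder's inequality, the last expectation is at most
$$\big[\mathbb E\exp\{(k-1)\beta^2SS'\}\big]^{k/2},$$
where $S,S'$ are independent sums of $n_0$ random signs. For $0\le x<1/n_0$,
$$\mathbb E\exp(xSS')\le\mathbb E\exp(x^2n_0S^2/2)\le(1-x^2n_0^2)^{-1/2}.$$
Hence $\mathbb E_Uf_1^k\le\exp(kn_0^2\beta^4/12)(1-k^2\beta^4n_0^2)^{-k/4}$, and the claim follows for small $c$.

**Step 2.** Let $\mathcal G$ be the event that $f_1\le1+\epsilon$ for all $\Delta$ snapshots and $f_2\le1+\epsilon$ for all $n_0^2$ trajectories. Under $\bar{\mathbb Q}$, each condition fails with probability at most
$$(1+\epsilon)^{1-k}\,\mathbb E_Uf_i^k\le\epsilon/(\Delta+n_0^2).$$
So $\bar{\mathbb Q}(\mathcal G)\ge1-\epsilon$. The measure $R=\bar{\mathbb Q}(\cdot\cap\mathcal G)/(1+3\epsilon)$ has mass $1-2\lambda$, where $0<\lambda\le2\epsilon/(1+3\epsilon)$. Its snapshot marginals $R_t$ and trajectory marginals $R_e$ are pointwise at most
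$$\frac{1+\epsilon}{1+3\epsilon}\,U\le(1-\lambda)U .$$

**Step 3.** It follows that
$$\mu_t=\frac{(1-\lambda)U-R_t}\lambda,\qquad\mu_e=\frac{(1-\lambda)U-R_e}\lambda$$
are probability laws. Both $\bar{\mathbb Q}$ and $\mathcal G$ are invariant under negating the whole array. So each coordinate of $\mu_t$ and of $\mu_e$ is a fair sign. Define
$$\mathbb P_0=R+\lambda\bigotimes_t\mu_t+\lambda\bigotimes_e\mu_e .$$
Under $\bigotimes_e\mu_e$, every snapshot is uniform. Thus snapshot $t$ has law $R_t+\lambda\mu_t+\lambda U=U$ under $\mathbb P_0$. In the same way, every trajectory is uniform. Finally, $\mathbb P_0$ and $\bar{\mathbb Q}$ both dominate $R$, so their total variation distance is at most $2\lambda\le\alpha$. ∎

## B Additional lemmas

**Lemma B.1.** Let a finite set of edges be partitioned into cells of size at most $L$. Suppose that $\delta>0$, $s^\pm\in\{-1,1\}^m$ and nonzero $w^\pm\in\mathbb R^m$ satisfy (1). Write $w_t=|w_t^+|=|w_t^-|$ and $\omega=\sum_tw_t^2$, and assume that $Lw_t^2\le1$ for all $t$.

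For each $g=(g_{\mathcal C})$ there are laws $P_g^\pm$ of a binary array $(X_e(t))$ such that:

1. every snapshot and every trajectory has independent entries;
2. $\mathbb EX_e(t)=\frac12+\frac12\exp(-1)\sin(\delta g_{\mathcal C}s_t^\pm)$ for $e\in\mathcal C$;
3. the mixtures of $P_g^+$ and $P_g^-$ over a standard Gaussian $g$ are within $2\omega$ in total variation.

*Proof.* If $\omega>1/2$, take all entries independent. Otherwise put $V=\operatorname{diag}(w_t^2)$ and draw the following independently:

- $Z_{\mathcal C}\sim N(0,1)$ for each cell;
- $(\xi_e(t))_{e\in\mathcal C}\sim N(0,\mathrm{Id}-w_t^2\mathbf 1\mathbf 1^\top)$ for each cell and time;
- $\psi_e\sim N\big(0,\mathrm{Id}+2V-w^+(w^+)^\top-w^-(w^-)^\top\big)$ in $\mathbb R^m$ for each edge.

The matrices are positive semidefinite because $Lw_t^2\le1$ and $2\omega\le1$. The last one has unit diagonal. For $e\in\mathcal C$, set
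$$G_e(t)=\delta g_{\mathcal C}s_t^\pm+Z_{\mathcal C}w_t^\pm+\xi_e(t)+\psi_e(t),\qquad X_e(t)\sim\text{Bernoulli}\Big(\frac{1+\sin G_e(t)}2\Big),\tag{6}$$
where the bits are independent given $G$. Let $R_g^\pm$ be the law of $X$. By (1), the Gaussian mixtures of $R_g^+$ and $R_g^-$ are equal.

Fix $g$ and the sign. Each snapshot of $G$ is Gaussian with covariance $2\,\mathrm{Id}$. If $N\sim N(\mu,\sigma^2)$, then $\mathbb E\sin N=\exp(-\sigma^2/2)\sin\mu$. So each snapshot of $X$ has the required product law, with means in $[0.3,0.7]$.

It remains to correct the trajectories. A trajectory of $G$ has covariance $2\,\mathrm{Id}+V-w^\mp(w^\mp)^\top$. Compare it with the Gaussian law that has the same mean and the larger covariance $2\,\mathrm{Id}+V$. The ratio of their densities is at most
$$\{1-(w^\mp)^\top(2\,\mathrm{Id}+V)^{-1}w^\mp\}^{-1/2}\le(1-\omega)^{-1/2}.$$
The comparison law produces independent bits whose means differ from the required means by at most $w_t^2/10$. Let $\pi_e$ be the required product law of the trajectory. The law of the comparison bits is then pointwise at most
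$$\prod_t(1+w_t^2/3)\,\pi_e\le(1-\omega)^{-1/2}\pi_e .$$
Hence the law $R_e$ of the trajectory under $R_g^\pm$ satisfies $(1-\omega)R_e\le\pi_e$.

Therefore $Q_e=\{\pi_e-(1-\omega)R_e\}/\omega$ is a probability law. It has the required means, because $\pi_e$ and $R_e$ both do. Put
$$P_g^\pm=(1-\omega)R_g^\pm+\omega\bigotimes_eQ_e .$$
Each trajectory has law $\pi_e$. Each snapshot has the same product law under both components, and hence under $P_g^\pm$. The two Gaussian mixtures share a component of mass $1-\omega$, which proves the last claim. ∎

**Lemma B.2.** For a Markov chain Bernoulli network with $\Xi\le1-\gamma$, put $W(t)=A(t)-\mathbb EA(t)$. Then:

(i) $\mathbb P\{\|W(t)\|_{(2r)}>C(\sqrt{nr}+\sqrt x)\}\le\exp(-x)$ for all $t$ and $x\ge0$.

(ii) For every interval $I$, the variable $\|\bar W_I\|_{(2r)}$ has $\psi_2$ norm at most $C\rho(|I|)$.

(iii) For all $t$ and $h\ge1$, the variable $\sup_{j\ge h}\|\bar W_{[t,t+j)}\|_F$ has $\psi_2$ norm at most $Cn/\sqrt{\gamma h}$. The same holds for the intervals $[t-j,t)$. Only intervals in $[1,T]$ are included.

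*Proof.* We use two standard facts (Vershynin, 2018, Corollary 4.4.8 and Theorem 5.2.16). A symmetric $n\times n$ matrix whose upper triangular entries are independent, centered and in $[-1,1]$ has expected operator norm at most $C\sqrt n$. A convex $1$-Lipschitz function of independent variables in $[-1,1]$ differs from its mean by a variable of $\psi_2$ norm at most $C$. Since $\|W(t)\|_{(2r)}$ is convex and $\sqrt2$-Lipschitz in the edge variables, (i) follows.

Next fix an edge. Its conditional mean given its own past is
$$\mathbb E\{W_e(t)\mid W_e(1),\dots,W_e(t-1)\}=\lambda_tW_e(t-1),$$
where $\lambda_t$ is deterministic and $|\lambda_t|\le1-\gamma$. Along times spaced $q=\lceil1/\gamma\rceil$ apart, the corresponding coefficients are at most $1/2$ in absolute value. A sum of $p$ successive such terms is therefore a linear combination of $p$ martingale differences bounded by one, with deterministic weights bounded by two. By Azuma's inequality, its $\psi_2$ norm is at most $C\sqrt p$.

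If $|I|\ge q$, split $I$ into $q$ such sequences, each with at most $2|I|/q$ terms. If $|I|<q$, use the trivial bound $|I|$. In both cases
$$\Big\|\sum_{t\in I}W_e(t)\Big\|_{\psi_2}\le C\sqrt{|I|/\gamma}.$$
The identity $\|X^2\|_{\psi_1}=\|X\|_{\psi_2}^2$ and the triangle inequality for $\psi_1$ now give, without any independence between edges,
$$\Big\|\,\Big\|\sum_{t\in I}W(t)\Big\|_F\Big\|_{\psi_2}\le Cn\sqrt{|I|/\gamma}.\tag{7}$$
Also, (i) and the triangle inequality bound the $\psi_2$ norm of $\|\bar W_I\|_{(2r)}$ by $C\sqrt{nr}$. Together these prove (ii).

For (iii), consider the dyadic grid started at $t$. If $j\le2^k$, then $[t,t+j)$ is a disjoint union of at most one block of each length $2^{k-l}$, $0\le l\le k$. There are at most $2^l$ possible blocks at level $l$. Taking a maximum over $2^l$ variables multiplies a common $\psi_2$ bound by at most $C\sqrt{l+1}$. So (7) gives
$$\Big\|\max_{j\le2^k}\Big\|\sum_{u=t}^{t+j-1}W(u)\Big\|_F\Big\|_{\psi_2}\le Cn\sum_{l=0}^k\sqrt{(l+1)2^{k-l}/\gamma}\le Cn\sqrt{2^k/\gamma}.$$
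Each $j\ge h$ lies in $(2^{k-1},2^k]$ for some $k$ with $2^k\ge h$. Multiplying the last bound by $2^{1-k}$ and summing over these $k$ proves the claim. The argument uses only (7), so it also applies to the intervals $[t-j,t)$. ∎
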